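# Splitting Multiple-Arrival Multiple-Deadline Differentiated Energy Services without Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multiple-Arrival Multiple-Deadline (MAMD) energy service can be replaced by a combination of duration-differentiated services, one for each block of the horizon. We ask how much of a feasible demand can still be served when each load picks its combination independently, knowing the whole supply profile and its own service but not the other loads. Consider horizons with at most $\nu$ blocks and $n$ slots, and let $N=\min\{\nu,\log_2 n\}$ grow. The best expected share that can be guaranteed for every supply and feasible demand is $\Theta(\log\log N/\log N)$, and we determine it within a factor of $2+o(1)$. If the supply is enlarged by a factor $N^{\alpha}$, where $\alpha>0$ and $1/(2\alpha)$ is not an integer, the share tends to exactly $1/\lceil 1/(2\alpha)\rceil$. The limitations hold even for a common arrival time, and the guarantees come from an explicit rule.

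## 1 Introduction

Flexible loads can help a power system follow renewable generation if the products on sale let them express their flexibility. A duration-differentiated service [2] delivers constant power for a given number of time slots, at times chosen by the supplier. Deadlines were added in [3]. The MAMD services of Mo, Chen, Qiu and Varaiya [1] let each load specify an arrival time as well.

The richer menu is supported in [1] by a simulation. The horizon is cut into blocks at the admissible arrival times and deadlines, and each block runs its own duration-differentiated market. Every load replaces its MAMD service by a randomly picked combination of block services. The energy that must then be added is called the *model-adequacy gap*. Its ratio to the number of loads settles near 3.5% and 12% in two experiments.

Is this gap caused by the missing products, or only by the careless choice of a combination? A load that sees the supply profile could choose better. If some such choice always made the gap small, then block markets and a published supply profile could stand in for MAMD services.

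In this paper, we show that no such choice exists, and we find how well the best one performs. With $N$ as above, its worst-case served share decays like $\log\log N/\log N$. Oversizing the supply by a power of $N$ raises the share in steps through the values $\ldots,1/3,1/2,1$, with the last step at $\sqrt N$.

The closest earlier work outside power systems is on oblivious routing. In directed networks with one sink, the oblivious congestion ratio can be the square root of the network size [4], and this is tight up to a logarithm [5]. For throughput, a lower bound of order $\log n/\log\log n$ is known for general $n$-node networks [6], and a polynomial one for clients that know only their neighborhoods [7]. Our hard instances borrow from this literature the idea of hiding the usable capacity at a random scale. Those results concern arbitrary graphs. Here every window is an interval, each load takes at most one unit per slot, and the governing parameter is at most logarithmic in the number of slots. Interval requests have also been studied online [8], where the algorithm sees the earlier assignments. Our analysis of the rule uses covering arguments from the theory of maximal functions [9], [10].

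Section 2 defines the splitting problem and states the main theorem, and Section 3 proves it. Section 4 treats flat supplies, including the parking scenario of [1]. Section 5 concludes.

*Notation.* Let $\mathbb N$ be the set of nonnegative integers, $\underline n=\{1,\ldots,n\}$, and $[a]^+=\max\{a,0\}$. For a vector $\boldsymbol h$ and an index set $Y$, write $h(Y)=\sum_{t\in Y}h_t$.

## 2 Splitting MAMD Services

### 2.1 Supply/Demand Model

We use the model of [1]. Integers $0=n_0<n_1<\cdots<n_\nu=n$ divide the slots into blocks $B_\kappa=\{n_{\kappa-1}+1,\ldots,n_\kappa\}$. The service $(r,a,d)$ delivers one unit of power in $r$ distinct slots of the *window* $I=B_{a+1}\cup\cdots\cup B_d$.

A demand is a finite list of loads, where load $i$ has duration $r_i$ and window $I_i$. Its total energy is $\|\boldsymbol r\|_1$. A supply $\boldsymbol h\in\mathbb N^n$ is *adequate* for the demand if there is a $(0,1)$-matrix whose $i$th row has $r_i$ ones, all in $I_i$, and whose $t$th column sum is at most $h_t$.

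### 2.2 Splitting Rules and the Model-Adequacy Gap

A *split* of a service is a list of integers $0\le x_\kappa\le|B_\kappa|$ that sum to $r$ and vanish outside the window. The load buys the duration $x_\kappa$ in the market of block $\kappa$.

A *splitting rule* assigns a probability distribution over splits to each horizon, supply profile and service. The loads draw their splits independently. The random replacement in [1] is a rule of this kind.

We give the block markets the supply $\lambda\boldsymbol h$, where the positive integer $\lambda$ is the *oversizing factor*. Each market schedules its orders optimally. The *served energy* $\Phi$ is therefore the largest number of ones in a $(0,1)$-matrix whose $i$th row has at most $x_{i\kappa}$ ones in $B_\kappa$ and whose $t$th column sum is at most $\lambda h_t$.

The model-adequacy gap equals $\|\boldsymbol r\|_1-\Phi$. Indeed, a partial allocation can be completed with one added unit of supply per missing one. Conversely, withdrawing an added unit removes at most a single one.

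Let $\rho_\lambda(\nu,n)$ be the supremum of the numbers $\rho$ for which some splitting rule achieves
$$\mathbb E\,\Phi\ge\rho\,\|\boldsymbol r\|_1$$
on every horizon with at most $\nu$ blocks and at most $n$ slots, for every $\boldsymbol h$ and every demand for which $\boldsymbol h$ is adequate. A market that sells MAMD services directly serves all of such a demand.

**Theorem 1.** *Let $N=\min\{\nu,\log_2n\}\to\infty$.*

1. *If $\lambda$ is fixed, then*
$$(1-o(1))\frac{\ln\ln N}{\ln N}\le\rho_\lambda(\nu,n)\le(2+o(1))\frac{\ln\ln N}{\ln N}.$$
2. *If $\ln\lambda/\ln\ln N\to\infty$ and $\ln\lambda/\ln N\to0$, then*
$$\rho_\lambda(\nu,n)=(2+o(1))\frac{\ln\lambda}{\ln N}.$$
3. *If $\ln\lambda/\ln N\to\alpha>0$ and $1/(2\alpha)$ is not an integer, then*
$$\rho_\lambda(\nu,n)\to\frac1{\lceil1/(2\alpha)\rceil}.$$

*The same statements hold if all the loads must arrive at time zero.*

The steps in part 3 have a simple reading. A window may contain $D$ very different parts, of which the other loads leave only one usable. A load that cannot tell which part this is must spread its order over all of them, so a share $1/D$ is served. Oversizing reduces the number of parts that need to be distinguished, and this number is an integer.

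## 3 The Best Splitting Rule

### 3.1 A Limit for Every Rule

**Theorem 2.** *Let $C\ge2$ and $D\ge1$ be integers with $N\ge2C^{2(D-1)}\log_2C$. Then*
$$\rho_\lambda(\nu,n)\le\frac1D+\frac{2\lambda+1}{C-1},$$
*even if all the loads arrive at time zero.*

**Proof.** Firstly, we construct the horizon and the supply. Take the complete ordered tree with depths $0,\ldots,D-1$ in which each internal node has $C^2$ children. It has $V\le2C^{2(D-1)}$ nodes. Make one block for each node, and place the blocks in time in *preorder*. Number the nodes from $0$ to $V-1$ in *postorder*, and give the node numbered $k$ a block of $C^k$ slots. There are $V\le\nu$ blocks and fewer than $C^V\le n$ slots.

Let $Q=C^{V+D}$. A block at depth $j$ receives the energy $QC^{-j}$, spread evenly over its slots. This supply is integral.

For each leaf $u$, consider the service that arrives at time zero, has its deadline at the end of block $u$, and has duration $r_u$ equal to the length of block $u$. We count $u$ among its own ancestors. The window consists of two kinds of blocks:

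- The ancestors of $u$. Their lengths are multiples of $r_u$.
- Nodes that precede $u$ in both orders. Their total length is less than $r_u/(C-1)$.

Next, we construct the demand. Choose a depth $j$. For each node $w$ at that depth, choose a leaf $u(w)$ in its subtree, and create $QC^{-j}/r_{u(w)}$ loads with the service of $u(w)$. Cutting block $w$ into segments of length $r_{u(w)}$ serves these loads exactly, so the supply is adequate. The total demand is $R=C^{2j}QC^{-j}=QC^j$.

Fix a rule. Let $p_j(u)$ be the expected fraction of $r_u$ that the service of $u$ buys in its ancestor at depth $j$. Then $\sum_jp_j(u)\le1$. We bound the served energy according to where the loads receive it.

- In blocks that are not ancestors of their own leaves, they receive at most $R/(C-1)$.
- In ancestors at depths below $j$, they receive at most $\lambda\sum_{k<j}QC^k\le\lambda R/(C-1)$.
- At each depth $k>j$, only $C^{2j}$ blocks are ancestors of chosen leaves. These deliver at most $\lambda\sum_{k>j}C^{2j}QC^{-k}\le\lambda R/(C-1)$.
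- In ancestors at depth $j$, they receive in expectation at most $R$ times the average of $p_j(u(w))$ over $w$.

Finally, choose $j$ and each $u(w)$ uniformly at random. The last average then has mean at most $1/D$, so it is at most $1/D$ for some choice. Adding the four bounds completes the proof. ∎

The proof uses only the expected order of each load. Hence correlating the random choices of the loads would not help.

### 3.2 A Rule That Approaches the Limit

For $N\ge2$, put
$$L=2N\log_2(3N),\qquad\Lambda=1+\ln L.$$

**Theorem 3.** *Let $N\ge2$, let $D\ge1$ and $q\ge2$ be integers, and let $C>1$ satisfy at least one of the conditions*

- (a) $C^D\ge L\Lambda$;
- (b) $C\ge\Lambda$ *and* $(C^2/\Lambda)^D\ge L$.

*Then*
$$\rho_\lambda(\nu,n)\ge\frac{(1-1/q)^3}{\max\{D,\;29q^3C/\lambda\}}.$$

The rule will give each unit of a load $D$ candidate distributions over slots. We shall show that a congested set of slots can spoil all the candidates only for units whose usable supply is small in total.

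In this subsection, $\nu$ and $n$ are the actual numbers of blocks and slots. Thus $\nu\le n$ and $\min\{\nu,\log_2n\}\le N$. Let $\mu$ be the area under the supply profile, so that for a set $S$ of slots,
$$\mu(S\times(u,v])=\sum_{t\in S}\big(\min\{h_t,v\}-\min\{h_t,u\}\big).$$
The function $F_\kappa(\zeta)=\mu(B_\kappa\times(0,\zeta])$ is continuous, concave and nondecreasing.

A *request* is a pair $(I,k)$, where $k\ge1$ and $I$ is a window with at least $k$ slots of positive supply. It stands for the $k$th unit of a load. We attach three numbers to it:

- its *height* $v$, the $k$th largest supply in $I$;
- its *area* $M=\mu(I\times(0,v])$;
- its *scale* $X$, the integer power of $4\nu$ with $2X\le M<8\nu X$.

For each scale $X$, we define a grid of heights. Put
$$G_\kappa(\zeta)=X/\nu+\min\{F_\kappa(\zeta),8\nu X\}.$$
Starting from $\zeta_0=0$, let
$$\zeta_{p+1}=\sup\{\zeta\mid G_\kappa(\zeta)\le2G_\kappa(\zeta_p)\text{ for all }\kappa\in\underline\nu\},$$
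and stop when the supremum is infinite. The *index* $b$ of a request is the largest $p$ with $\zeta_p\le v$ in the grid of its scale.

**Lemma 4.** *Every request satisfies $1\le b\le L$ and $M\le4\mu(I\times(0,\zeta_b])$. Moreover,*
$$F_\kappa(v)\le2F_\kappa(\zeta_b)+X/\nu\quad\text{for all }B_\kappa\subseteq I.\tag{1}$$

**Proof.** At each finite step of the grid, some $G_\kappa$ doubles exactly. Each $G_\kappa$ is nondecreasing with values in $[X/\nu,9\nu X]$. Hence the grid is finite and $b\le\nu\log_2(9\nu^2)$.

Concavity gives $G_\kappa(2\zeta)\le2G_\kappa(\zeta)$, so $\zeta_{p+1}\ge2\zeta_p$. Also, $\zeta_1\ge X/(\nu n)$ because $F_\kappa(\zeta)\le n\zeta$. Since $\zeta_b\le v\le M<8\nu X$ and $\nu\le n$, we obtain $b\le4+3\log_2n$. The first bound on $b$ is at most $L$ if $\nu\le N$, and the second is at most $L$ if $\log_2n\le N$.

Since $v<\zeta_{b+1}$, we have $G_\kappa(v)\le2G_\kappa(\zeta_b)$. For $B_\kappa\subseteq I$, we have $F_\kappa(v)\le M<8\nu X$, and (1) follows. Summing (1) and using $X\le M/2$ gives $M\le4\mu(I\times(0,\zeta_b])$. In particular, $b\ge1$. ∎

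For a request and a *depth* $s\in\underline b$, define the slab and its area by
$$T(s)=I\times(\zeta_{b-s},\zeta_b],\qquad f(s)=\mu(T(s)).$$
Let $\varphi_s(t)$ be the fraction of this area that lies in slot $t$. At least $k$ slots of $I$ have supply at least $\zeta_b$, so $f(s)\ge k(\zeta_b-\zeta_{b-s})>0$. Consequently,
$$\varphi_s(t)\le1/k\quad\text{for all }t.\tag{2}$$

**Lemma 5.** *Under condition (a) or (b), each request has depths $s_1,\ldots,s_D\in\underline b$ such that every $s\in\underline b$ satisfies, for some $j$, one of*
$$s_j\le s\quad\text{and}\quad f(s)\le Cf(s_j),\tag{3}$$
$$s_j\ge s\quad\text{and}\quad\frac{f(s)}s\le\frac C\Lambda\cdot\frac{f(s_j)}{s_j}.\tag{4}$$

**Proof.** Under (a), take $s_D=b$. For $j<D$, let $s_j$ be the least $s$ with $f(s)\ge C^{-j}f(b)$. If $f(s)\le C^{1-D}f(b)$, then (4) holds with $j=D$, because $C^D\ge b\Lambda$. Otherwise, $C^{-j}f(b)\le f(s)\le C^{1-j}f(b)$ for some $j<D$, and (3) holds.

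Under (b), let $P=C^2/\Lambda\ge C$, and choose $\beta\in(0,1]$ with $P^\beta=C$. The sets $\underline b\cap[P^{j-1},P^j]$, $j\in\underline D$, cover $\underline b$. Let $s_j$ maximize $f(s)/s^\beta$ over the $j$th set, and choose it arbitrarily if that set is empty.

Take $s$ in the $j$th set. If $s\ge s_j$, then $f(s)/f(s_j)\le(s/s_j)^\beta\le C$. If $s\le s_j$, then the ratio of $f(s)/s$ to $f(s_j)/s_j$ is at most $(s_j/s)^{1-\beta}\le P^{1-\beta}=C/\Lambda$. ∎

We call $\varphi_{s_1},\ldots,\varphi_{s_D}$ the *candidates* of the request. Put $\delta=1/q$.

**The rule.** A load with duration $r$ and window $I$ goes through $k=1,\ldots,r$, skipping the multiples of $q$. At step $k$, it picks one of the $D$ candidates of $(I,k)$ uniformly at random. It draws a slot from that candidate, conditioned on the slot not having been drawn before. At the end, it completes the drawn slots arbitrarily to a set $S\subseteq I$ of size $r$, and buys $x_\kappa=|S\cap B_\kappa|$.

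Adequacy ensures that $I$ has at least $r$ slots of positive supply, so these requests exist. Before step $k$, exactly $k-\lceil k/q\rceil\le(1-\delta)k$ slots have been drawn. By (2), the conditioning event has probability at least $\delta$, so the rule is well defined.

Let $Y$ be any set of slots. We say that $Y$ *blocks* a request if all its candidates give $Y$ probability greater than $\delta^2$. Let $Z$ be the set of slots $t$ such that $t\in I$ and $h_t\le v$ for some blocked request with window $I$ and height $v$. The following estimate is the main step.

**Lemma 6.** $h(Z)\le29\,C\delta^{-2}h(Y)$.

**Proof.** Put $H=C\delta^{-2}h(Y)$, and let $\mu_Y$ be the restriction of $\mu$ to the slots in $Y$. A blocked request satisfies
$$f(s_j)<\delta^{-2}\mu_Y(T(s_j))\quad\text{for all }j\in\underline D.\tag{5}$$

*Step 1: only two scales matter.* Lemma 5 with $s=b$ gives $f(b)\le Cf(s_j)$ for some $j$. By Lemma 4 and (5), every blocked request has $M<4H$.

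Consider the blocked requests with $M\le H/\nu$. The slots that they contribute to $Z$ in block $\kappa$ have total supply at most $F_\kappa(v)\le H/\nu$, where $v$ is the largest height among those whose window contains $B_\kappa$. Together, they contribute at most $H$ to $h(Z)$.

The other blocked requests have $H/\nu<M<4H$. They use at most two scales, each with $X<2H$. Fix one such scale, let $\mathcal R$ be the set of blocked requests of that scale, and put
$$U=\bigcup_{\sigma\in\mathcal R}I_\sigma\times(0,\zeta_{b_\sigma}].$$
In each block, apply (1) to the highest request of $\mathcal R$ whose window contains the block. This shows that $\mathcal R$ contributes at most $2\mu(U)+X$ to $h(Z)$. It suffices to prove $\mu(U)\le6H$, since then $h(Z)\le H+2(12H+2H)=29H$.

*Step 2: a cover with little overlap.* Call $(\zeta_{p-1},\zeta_p]$ the $p$th layer. Let $W_p$ be the union of the windows of the requests in $\mathcal R$ with index at least $p$.

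We build families $\mathcal A_p$ for decreasing $p$, starting with the empty family above the largest index. Take $\mathcal A_{p+1}$ together with the requests of $\mathcal R$ of index $p$. Let $\mathcal A_p$ be an inclusion-minimal subfamily whose windows still cover $W_p$. Among three intervals with a common point, one lies in the union of the other two. Hence each slot lies in the windows of at most two members of $\mathcal A_p$.

A discarded request never returns. So a request $\sigma$ that appears at all belongs to $\mathcal A_p$ exactly for $b_\sigma-e_\sigma<p\le b_\sigma$, for some depth $e_\sigma\ge1$. Summing over these requests, we obtain
$$\mu(U)\le\sum_\sigma f_\sigma(e_\sigma),\tag{6}$$
and each point lies in at most two of the slabs $T_\sigma(e_\sigma)$.

*Step 3: charging the cover to $Y$.* Apply Lemma 5 to each $\sigma$ with $s=e_\sigma$, and let $s_\sigma^*$ be the depth $s_j$ that it provides.

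If (3) holds, then $T_\sigma(s^*_\sigma)\subseteq T_\sigma(e_\sigma)$, and (5) gives
$$f_\sigma(e_\sigma)\le C\delta^{-2}\mu_Y(T_\sigma(e_\sigma)).$$
By the bound on the overlap, these terms of (6) sum to at most $2H$.

Otherwise, (4) and (5) give
$$f_\sigma(e_\sigma)\le\frac{C}{\delta^2\Lambda}\sum_{p:\,\sigma\in\mathcal A_p}\frac{\mu_Y(T_\sigma(s^*_\sigma))}{s_\sigma^*}.$$
Fix a point in slot $t$ and layer $p_0$. It contributes to the term $(\sigma,p)$ only if it lies in $T_\sigma(s^*_\sigma)$. Since $e_\sigma\le s^*_\sigma$, both $p$ and $p_0$ are then layers of this slab, so $|p-p_0|+1\le s^*_\sigma\le L$. For each $p$, at most two members of $\mathcal A_p$ have $t$ in their windows. The total weight of the point is therefore at most
$$\sum_{p:\,|p-p_0|+1\le L}\frac2{|p-p_0|+1}\le4\Lambda.$$
These terms of (6) thus sum to at most $4H$. Hence $\mu(U)\le6H$. ∎

**Proof of Theorem 3.** Let $S_i$ be the set chosen by load $i$. Let $\xi_t$ be the number of these sets that contain slot $t$, and put $m_t=\mathbb E\,\xi_t$. The block markets can schedule each load within its set, so
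$$\Phi\ge\sum_t\min\{\xi_t,\lambda h_t\}.$$

For an integer $c\ge1$, we have $\min\{\xi_t,c\}\ge c\,(1-(1-1/c)^{\xi_t})$. Since $\xi_t$ is a sum of independent Bernoulli variables,
$$\mathbb E\min\{\xi_t,c\}\ge c\,(1-e^{-m_t/c})\ge(1-\delta)\min\{m_t,\delta c\}.$$
The resulting bound is trivial for $c=0$. With $Y=\{t\mid m_t>\delta\lambda h_t\}$, it follows that
$$\mathbb E\,\Phi\ge(1-\delta)\Big(\sum_i\mathbb E|S_i\setminus Y|+\delta\lambda\,h(Y)\Big).\tag{7}$$

Let $Z$ be the set associated with this $Y$. If a request $(I,k)$ is blocked, then every slot of $I\setminus Z$ has supply above its height, so $|I\setminus Z|<k$. Hence no request $(I_i,k)$ with $k\le\min\{r_i,|I_i\setminus Z|\}$ is blocked.

At such a step, with probability at least $1/D$, the load picks a candidate that gives $Y$ probability at most $\delta^2$. After conditioning, this probability is at most $\delta$. The load skips at most a fraction $\delta$ of these steps, and it draws distinct slots. Therefore,
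$$\mathbb E|S_i\setminus Y|\ge\frac{(1-\delta)^2}D\min\{r_i,|I_i\setminus Z|\}.\tag{8}$$

A feasible allocation for $\boldsymbol h$ delivers at most $h(Z)$ units inside $Z$, so
$$\sum_i\min\{r_i,|I_i\setminus Z|\}\ge\big[\|\boldsymbol r\|_1-h(Z)\big]^+.$$
Combining this with (7), (8) and Lemma 6 yields
$$\mathbb E\,\Phi\ge(1-\delta)^3\left(\frac{[\|\boldsymbol r\|_1-h(Z)]^+}D+\frac{\delta^3\lambda}{29C}\,h(Z)\right).$$
The two quantities $[\|\boldsymbol r\|_1-h(Z)]^+$ and $h(Z)$ sum to at least $\|\boldsymbol r\|_1$, which completes the proof. ∎

### 3.3 Matching the Two Bounds

**Proof of Theorem 1.** Write $\ell=\ln N$. For the upper bounds, apply Theorem 2 with
$$C=\lceil\lambda\ell\rceil,\qquad D=1+\left\lfloor\frac{\ln\big(N/(2\log_2C)\big)}{2\ln C}\right\rfloor.$$
The error term is $O(1/\ell)$, which is $o(1/D)$ in all three cases. In case 1, $D\sim\ell/(2\ln\ell)$. In case 2, $D\sim\ell/(2\ln\lambda)$. In case 3, $D=\lceil1/(2\alpha)\rceil$ for large $N$.

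For the lower bounds, apply Theorem 3 with $q=\lceil\ln\ell\rceil$. Note that $\ln L\sim\ell$ and $\Lambda\sim\ell$.

In case 1, take $C=\ell/q^5$ and $D=\lceil\ln(L\Lambda)/\ln C\rceil$. Condition (a) holds, $D\sim\ell/\ln\ell$, and $29q^3C=o(D)$.

In cases 2 and 3, take $C=\lambda/(29q^3)$ and $D=\lceil\ln L/\ln(C^2/\Lambda)\rceil$. Condition (b) holds for large $N$, and the denominator in Theorem 3 equals $D$. The ratio inside the ceiling is $(1+o(1))\,\ell/(2\ln\lambda)$, which gives both claims.

The upper bounds use only loads that arrive at time zero, and the lower bounds cover all loads. This proves the last assertion. ∎

The same two theorems locate the last step more precisely. With $D=1$, Theorem 3 shows that an oversizing factor $O(q^3\sqrt N\log N)$ serves a share $(1-1/q)^3$. With $D=2$, Theorem 2 shows that a factor $o(\sqrt{N/\log N})$ cannot guarantee more than $1/2+o(1)$.

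## 4 An Illustration with Flat Supplies

Theorem 1 is asymptotic, and its hard instances have long horizons and very uneven supplies. For contrast, we now take $\lambda=1$ and a flat supply $h_t=g$, with $g\ge1$.

The parking scenario of [1] has five blocks of lengths $3,4,5,2,2$. The groups $B_1\cup B_3$ and $B_2\cup B_4\cup B_5$ have eight slots each. Under any rule, the service $(1,0,5)$ buys in one of the groups with probability at least $1/2$. Fill that group exactly with $8g$ loads of duration one, each confined to a single block. Then add $8g$ loads with the service $(1,0,5)$.

The supply is adequate for these $16g$ loads, but the expected gap is at least $4g$. On this horizon, therefore, every rule has a demand for which the ratio measured in [1] is at least 25% in expectation.

On the other hand, a flat supply prevents the decay in Theorem 1. The rule below is a randomized form of the average-rate rule of [11], and its analysis is the classical maximal-function argument [9].

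**Theorem 7.** *Suppose that $\lambda=1$, the supply is flat and adequate, and each load buys the split of a uniformly random set of $r_i$ slots in its window. Then the expected model-adequacy gap is at most $0.464\,\|\boldsymbol r\|_1+\sqrt{n\|\boldsymbol r\|_1}$.*

**Proof.** Put $\gamma=0.464$, and define $\xi_t$ and $m_t$ as before. Let $Y=\{t\mid m_t>g\}$, and let $\theta_t$ be the largest value of $|Y\cap J|/|J|$ over the intervals $J$ that contain $t$.

For $0<\tau<1$, cover $\{t\mid\theta_t>\tau\}$ minimally by intervals in which $Y$ has density above $\tau$. Each slot is covered at most twice, so this set has at most $|Y|+2(1/\tau-1)|Y|$ elements. Hence
$$\sum_t[\theta_t-\gamma]^+\le|Y|\int_\gamma^1\Big(\frac2\tau-1\Big)d\tau\le|Y|.$$
For a feasible allocation matrix $A$, we obtain
$$\sum_{t\in Y}m_t=\sum_ir_i\frac{|Y\cap I_i|}{|I_i|}\le\sum_{i,t}A(i,t)\,\theta_t\le\gamma\|\boldsymbol r\|_1+g|Y|.$$
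Thus $\sum_t[m_t-g]^+\le\gamma\|\boldsymbol r\|_1$. The gap is at most $\sum_t[\xi_t-g]^+$, and
$$\sum_t\mathbb E|\xi_t-m_t|\le\sum_t\sqrt{m_t}\le\sqrt{n\|\boldsymbol r\|_1}.$$
Adding the two estimates completes the proof. ∎

## 5 Conclusions and Future Work

We have shown that the model-adequacy gap cannot be removed by a better uncoordinated choice of block services. As $N$ grows, the best rule guarantees a share of order $\log\log N/\log N$, and closing the gap requires an oversizing factor of $N^{1/2+o(1)}$. This gives a worst-case justification for selling MAMD services as single products.

Two points remain unresolved. For a fixed oversizing factor, our leading constants are $1$ and $2$, and we do not know the true one. When $1/(2\alpha)$ is an integer $k$, the bounds place the share between $1/(k+1)-o(1)$ and $1/k+o(1)$ without describing the transition. It would also be useful to know how much of the gap survives a few rounds of feedback from the block markets.
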